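\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,booktabs,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\ba}{{\bm{a}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bg}{{\bm{g}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\bze}{{\bm{\zeta}}}
\newcommand{\bom}{{\bm{\omega}}}
\newcommand{\bbR}{{\mathbb{R}}}
\newcommand{\bbC}{{\mathbb{C}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Worst-Case Convergence Rate of Mean Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{%
\begin{abstract}
We determine how slowly the mean shift (MS) algorithm can converge, for every kernel in the class for which Yamasaki and Tanaka guaranteed its convergence. Let $p$ be the degree of the kernel profile as a piecewise polynomial ($p=\infty$ if it is not one), and let $\rho$ be the best exponent such that the error after $t$ iterations is $O(t^{-\rho})$ on every data set. In every dimension $d\ge2$, we prove that $\rho=\frac12$ if $p=2$, that $\rho$ is of exact order $(p-1)^{-d}$ if $3\le p<\infty$, and that $\rho=0$ if $p=\infty$. The biweight kernel therefore has a dimension-free rate, which improves to $O(1/t)$ whenever the limit is a mode. The exponent of the triweight kernel decays exponentially with the dimension, and the Gaussian kernel has no data-independent polynomial rate at all.
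\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
The mean shift (MS) algorithm \cite{FH,Cheng,CM} climbs a kernel density estimate (KDE) by repeated local averaging. It is a standard tool for clustering, image segmentation, and mode estimation. Its user has to choose a kernel, and the statistical side of this choice is well understood: for estimating a non-degenerate mode, no non-negative kernel is asymptotically more efficient than the biweight kernel \cite{GM,YTopt}. The computational side is much less clear.

Yamasaki and Tanaka \cite{YT} proved that the MS algorithm converges for subanalytic kernels with a convex profile and a Lipschitz-continuous gradient. They bounded the rate in terms of the {\L}ojasiewicz exponent of the KDE at the limit. That exponent depends on the data, and they remarked that their rates consequently do not tell one how to select a kernel. Their only data-independent bound concerns piecewise polynomial kernels. For the biweight kernel it gives the error $O(t^{-1/30})$ in dimension $2$ and $O(t^{-1/16382})$ in dimension $5$. They left its improvement open, and gave no such bound for the Gaussian, logistic, or Cauchy kernel.

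This paper determines the worst-case rate over all data sets for the whole class of kernels in \cite{YT}. The rate is governed by one number, the degree $p$ of the profile (Theorem~\ref{thm:main}).
\begin{itemize}
\item If $p=2$, as for the biweight kernel, the error is $O(t^{-1/2})$ in every dimension $d$, and this is attained for $d\ge2$. Convergence to a mode has error $O(1/t)$, and is linear unless a data point is at one of the distances at which the kernel changes its formula.
\item If $3\le p<\infty$, the best exponent is of order $(p-1)^{-d}$.
\item For all other kernels and $d\ge2$, no positive exponent is valid for all data sets.
\end{itemize}
The lower bounds are attained by actual MS sequences on finite unweighted data. For the triweight kernel and for smoother kernels, we also show that the loss of a dimension-free rate occurs at true modes and from open sets of initial estimates (Theorem~\ref{thm:mode}). Among the kernels of this class that are analytic inside their support, the statistically optimal one is thus the only one with a dimension-free rate (Corollary~\ref{cor:biweight}).

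Section~\ref{sec:MS} recalls the algorithm, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} defines the quantities to be studied. Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} lists remaining questions. The proofs are in the supplementary Sections S1 and S2.

\section{MS Algorithm}\label{sec:MS}
For data $\bx_1,\ldots,\bx_n\in\bbR^d$, not necessarily distinct, a kernel $K$, and a bandwidth $h>0$, the KDE is
\begin{equation}
f(\by)=\frac1{nh^d}\sum_{i=1}^nK\Bigl(\frac{\by-\bx_i}{h}\Bigr).
\end{equation}
A \emph{mode} is a local maximizer of $f$. The following two assumptions together amount to Assumptions 1--4 of \cite{YT}. They are in force throughout.
\begin{assumption}\label{asm:1}
The kernel $K$ is bounded, continuous, non-negative, and has integral $1$. It has the form $K(\bx)=\hat K(\|\bx\|^2/2)$, where the profile $\hat K$ is convex and non-increasing, with a finite right derivative at $0$.
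\end{assumption}
\begin{assumption}\label{asm:2}
The kernel $K$ is analytic or subanalytic, and its gradient exists and is Lipschitz-continuous.
\end{assumption}

Put $u_i(\by)=\|\by-\bx_i\|^2/(2h^2)$. Starting from $\by_1$ with $f(\by_1)>0$, the MS algorithm generates
\begin{equation}\label{eq:MS}
\by_{t+1}=\frac{\sum_i\hat K'(u_i(\by_t))\,\bx_i}{\sum_i\hat K'(u_i(\by_t))}
=\by_t+\eta(\by_t)\nabla f(\by_t),
\end{equation}
where $\eta(\by)=-nh^{d+2}/\sum_i\hat K'(u_i(\by))$. The values $f(\by_t)$ are non-decreasing. Since $\hat K(u)>0$ implies $\hat K'(u)<0$, the step size $\eta$ is positive and continuous on $\{f>0\}$.

Let $\bar\by$ be a critical point with $f(\bar\by)>0$ near which all summands of $f$ are smooth. The Jacobian of the update at $\bar\by$ is a non-negative combination of the matrices $(\bx_i-\bar\by)(\bx_i-\bar\by)^\top$, because $\hat K$ is convex \cite[Section 5.2]{YT}. Hence
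\begin{equation}\label{eq:Jac}
\mathbf I+\eta(\bar\by)\nabla^2f(\bar\by)\text{ is positive semidefinite}.
\end{equation}

\section{Related Work}\label{sec:related}
Convergence of $(\by_t)$ has been established when the critical points are finite in number \cite{LHW}, in dimension one \cite{Gh}, for the Epanechnikov kernel \cite{HFS}, for analytic kernels \cite{YTprop}, and under Assumptions~\ref{asm:1} and \ref{asm:2} \cite{YT}. A later study treats positive definite kernels with a large bandwidth \cite{Pal}. Recently, following work of Wang on the homoscedastic case, Gaussian mixtures were shown to have finitely many critical points \cite{AR,Ok}. Finiteness does not limit how degenerate these points can be.

Regarding rates, the Epanechnikov kernel, which violates Assumption~\ref{asm:2}, gives finite termination \cite{HFS}. Convergence to a non-degenerate mode is linear \cite{CP,YT}. Sublinear convergence of the Gaussian MS algorithm was noted in \cite{CP}, and \cite[Figure 2]{YT} displays Gaussian examples with the rates $t^{-1/2}$, $t^{-1/4}$, and $t^{-1/6}$. The best data-independent guarantee known to us is \cite[Theorem 4]{YT}, which rests on a bound of D'Acunto and Kurdyka \cite{DK}. For a profile of degree $p$, it gives the error $O(t^{-1/(R-2)})$ with
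\begin{equation}\label{eq:old}
R=\max\{2p(6p-4)^{d-1},\,4p(6p-3)^{d-2}\},
\end{equation}
provided that no polynomial piece of $f$ at the limit is constant. A better bound for isolated extrema of polynomials \cite{Gw} does not cover saddles or points where several pieces meet.

Sharp {\L}ojasiewicz exponents are known for some other structured problems; see, e.g., \cite{JO}. The result closest to our case $p=2$ is the exponent $\frac34$ of Jiang and Li \cite{JL} at global solutions of the trust region subproblem. We use the secular equation familiar from that problem, but have to treat all critical points of a piecewise defined function.

Several other ingredients are borrowed. Reading the gradient inequality from a normalized blow-up and polar curves goes back to Lejeune-Jalabert and Teissier \cite{LT,Te}. Chains of monomials are a standard type of weighted homogeneous polynomial \cite{KS}, and chains of squares are the standard source of very flat extrema \cite{Ko}. Encoding quartics by cubics on a sphere is an idea of Nesterov \cite{Ne}. Our construction of slow sequences is a discrete argument of the Lyapunov--Perron type.

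\section{Preliminaries: Degree and Worst-Case Exponent}\label{sec:prelim}
We say that $f$ satisfies the \emph{{\L}ojasiewicz inequality with exponent} $\theta$ at $\bar\by$ if, for some $c>0$,
\begin{equation}\label{eq:Loj}
\|\nabla f(\by)\|\ge c\{f(\bar\by)-f(\by)\}^\theta
\end{equation}
for all $\by$ near $\bar\by$ with $f(\by)\le f(\bar\by)$.
\begin{proposition}[{\cite[Theorems 2 and 3, Proposition 5]{YT}; see also \cite{FGP}}]\label{prop:YT}
Every sequence \eqref{eq:MS} with $f(\by_1)>0$ converges to a critical point $\bar\by$ of $f$. If \eqref{eq:Loj} holds at $\bar\by$ with $\theta=1-1/N$, $N>2$, then
\[
\|\by_t-\bar\by\|=O(t^{-\frac1{N-2}}),\quad f(\bar\by)-f(\by_t)=O(t^{-\frac N{N-2}}).
\]
If $f$ is $C^2$ near $\bar\by$ and $\nabla^2f(\bar\by)$ is negative definite, the convergence is linear.
\end{proposition}

\begin{definition}[Worst-case exponent]
Let $\rho(K)$ be the supremum of all $\rho\ge0$ such that $\|\by_t-\bar\by\|=O(t^{-\rho})$ for every finite data set, every $h>0$, and every $\by_1$ with $f(\by_1)>0$. The implied constant may depend on all of these. Define $\rho_{\rm mode}(K)\ge\rho(K)$ in the same way, using only sequences whose limit is a mode.
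\end{definition}

A continuous subanalytic function of one variable is analytic off a locally finite set \cite{DM}. We call the points of $(0,\infty)$ at which $\hat K$ is not analytic its \emph{knots}. Each bounded interval contains finitely many of them. The restrictions of $\hat K$ to the open intervals into which the knots divide $(0,\infty)$ are its \emph{pieces}.
\begin{definition}[Degree]
The \emph{degree} $p$ of the profile is the supremum of the degrees of its pieces, where a non-polynomial piece has degree $\infty$.
\end{definition}
One always has $p\ge2$, since a piecewise affine $C^1$ profile is affine and cannot be normalized.

To pass from densities to unweighted data we use the following theorem of Seymour and Zaslavsky.
\begin{proposition}[\cite{SZ}]\label{prop:SZ}
Let $\nu$ be a probability measure with full support on a path-connected space $A$, and let $\Phi:A\to\bbR^k$ be continuous and integrable. For every sufficiently large $n$, there are $\bx_1,\ldots,\bx_n\in A$ with $\frac1n\sum_i\Phi(\bx_i)=\int\Phi\,d\nu$.
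\end{proposition}

\section{Main Results: Worst-Case Rates of MS Algorithm}\label{sec:main}
\subsection{Classification of Kernels}
\begin{theorem}[Worst-case exponent]\label{thm:main}
Let $d\ge2$, and let $K$ satisfy Assumptions~\ref{asm:1} and \ref{asm:2} with a profile of degree $p$.
\begin{itemize}
\item[\rm(a1)] If $p=2$, then $\rho(K)=\frac12$.
\item[\rm(a2)] If $3\le p<\infty$, then
\[(p-1)^{-d-2}\le\rho(K)\le(p-1)^{-d+6}.\]
\item[\rm(a3)] If $p=\infty$, then $\rho(K)=0$.
\end{itemize}
\end{theorem}

\begin{corollary}[Characterization of the biweight kernel]\label{cor:biweight}
Suppose that a profile, after normalization, gives a kernel $K_d$ satisfying Assumptions~\ref{asm:1} and \ref{asm:2} in every dimension $d$. Then $\inf_d\rho(K_d)>0$ if and only if $p=2$. If the profile is analytic on $\{u>0\mid\hat K(u)>0\}$, this holds if and only if the kernel is the biweight kernel up to scaling.
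\end{corollary}
For the last statement, note that an integrable $C^1$ profile with a single non-zero piece, that piece being quadratic, must be $c\{(u_0-u)_+\}^2$. Table~\ref{tab} shows the results for common kernels. Theorem~\ref{thm:main} combines the guarantees and the examples of the next two subsections.

\begin{table*}[!t]
\centering
\caption{Worst-case exponents for $d\ge2$. Larger is faster. The symbols $\Theta$ and $O$ refer to $d\to\infty$ with $p$ fixed. See Section S2.}
\label{tab}
\begin{tabular}{c|c|c|c|c|c}
\toprule
Kernel & $\hat K(u)\propto$ & Degree & Exponent guaranteed by \cite{YT} & $\rho(K)$ & $\rho_{\rm mode}(K)$\\
\midrule
Biweight & $\{(1-u)_+\}^2$ & 2 & $\Theta(9^{-d})$ & $1/2$ & $1$\\
Triweight & $\{(1-u)_+\}^3$ & 3 & $\Theta(15^{-d})$ & $\Theta(2^{-d})$ & $O(2^{-\sqrt{2d}})$\\
-- & $\{(1-u)_+\}^p$, $p=4,5,\ldots$ & $p$ & $\Theta((6p-3)^{-d})$ & $\Theta((p-1)^{-d})$ & $O(\lfloor p/2\rfloor^{-d})$\\
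Gaussian & $e^{-u}$ & $\infty$ & none & $0$ & $0$\\
Logistic & $1/(e^{\sqrt u}+2+e^{-\sqrt u})$ & $\infty$ & none & $0$ & $0$\\
Cauchy & $1/(1+u)$ & $\infty$ & none & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Rate Guarantees}
\begin{theorem}[Dimension-free rates]\label{thm:two}
Let $p=2$ and $d\ge1$, and let $\bar\by$ be the limit of a sequence \eqref{eq:MS} with $f(\by_1)>0$.
\begin{itemize}
\item[\rm(b1)] Inequality \eqref{eq:Loj} holds with $\theta=\frac34$. Hence $\|\by_t-\bar\by\|=O(t^{-1/2})$ and $f(\bar\by)-f(\by_t)=O(t^{-2})$.
\item[\rm(b2)] If $\bar\by$ is a mode, then $f(\bar\by)-f(\by)\ge c\|\by-\bar\by\|^3$ near $\bar\by$ for some $c>0$, and \eqref{eq:Loj} holds with $\theta=\frac23$. Hence $\|\by_t-\bar\by\|=O(t^{-1})$ and $f(\bar\by)-f(\by_t)=O(t^{-3})$.
\item[\rm(b3)] If $\bar\by$ is a mode and no $u_i(\bar\by)$ is a knot, then $\nabla^2f(\bar\by)$ is negative definite, and the convergence is linear.
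\end{itemize}
\end{theorem}
Non-degeneracy of the mode, which earlier analyses assume, is a conclusion in (b3). For the biweight kernel, the only way for a mode to be degenerate is that a data point lies exactly on the boundary of the window around it. The rate in (b2) is then attained, already with four data points (Section S2).

\begin{theorem}[Rate for finite degree]\label{thm:upper}
Let $3\le p<\infty$. At every critical point of $f$, inequality \eqref{eq:Loj} holds with $\theta=1-1/N$, where $N=2(p-1)^{d+1}+1$.
\end{theorem}
The pieces of $f$ have degree up to $2p$. The base is nevertheless $p-1$, because they have degree at most $p$ in the pair $(\by,\|\by\|^2)$.

\subsection{Slowly Converging Sequences}
Write $a_t\asymp b_t$ if $a_t/b_t$ stays between two positive constants. We say that $K$ \emph{admits order} $N>2$ if, for some finite data set and some $\by_1$ with $f(\by_1)>0$,
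\begin{equation}\label{eq:slow}
\|\by_t-\bar\by\|\asymp t^{-\frac1{N-2}}.
\end{equation}
In this case $\rho(K)\le1/(N-2)$.
\begin{theorem}[Slow convergence]\label{thm:lower}
Let $d\ge2$.
\begin{itemize}
\item[\rm(c1)] If $p<\infty$, then $K$ admits order $2p$.
\item[\rm(c2)] If $3\le p<\infty$, then $K$ admits order $(p-1)^m$ for every even $m$ with $4\le m\le d-4$.
\item[\rm(c3)] If $p=\infty$, then $K$ admits arbitrarily large orders.
\end{itemize}
\end{theorem}
The difficulty is that the Taylor coefficients of a KDE cannot be prescribed freely. For example, each non-zero polynomial piece of a biweight KDE has a positive fourth derivative along every line. We avoid such constraints by first arranging a whole sphere of critical points. For finite $p$, small changes of the data then produce an arbitrary polynomial of degree $p$ on that sphere. A flat critical point does not by itself give a slow sequence, so we also construct a sequence that follows the flat direction.

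Slow convergence to a saddle might be regarded as harmless. We say that $K$ admits order $N$ \emph{at a mode} if $\bar\by$ in \eqref{eq:slow} is a mode and \eqref{eq:slow} holds for all $\by_1$ in a non-empty open set.
\begin{theorem}[Slow convergence to a mode]\label{thm:mode}\hfill
\begin{itemize}
\item[\rm(d1)] If $K$ is analytic and $d\ge1$, then $K$ admits every even order $N\ge4$ at a mode.
\item[\rm(d2)] Let $d\ge2$, and let $K$ have locally Lipschitz third derivatives. If $p<\infty$, then $K$ admits some order $N\ge2\lfloor p/2\rfloor^{d-1}$ at a mode. If $p=\infty$, it admits arbitrarily large orders at a mode.
\item[\rm(d3)] If $m\ge2$ and $d\ge m(m+3)/2$, the triweight kernel admits some order $N\ge2^{m+1}$ at a mode.
\end{itemize}
\end{theorem}

\section{Conclusion and Future Work}\label{sec:concl}
For the kernels of \cite{YT} and $d\ge2$, the worst-case exponent of the MS algorithm is $\frac12$, of order $(p-1)^{-d}$, or zero, according as the degree $p$ of the profile is two, finite and larger than two, or infinite. This gives a computational reason for using the biweight kernel, in addition to the statistical one.

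The results are asymptotic in $t$ and concern the worst case. We do not bound the implied constants, and the slow examples use specially placed data whose number we do not control. It would be useful to know the worst exponent of the Gaussian kernel as a function of $n$. For $3\le p<\infty$, Theorems~\ref{thm:upper} and \ref{thm:mode} do not determine the order of $\rho_{\rm mode}(K)$, and the gap is widest for the triweight kernel. Kernels without a Lipschitz-continuous gradient, such as the cosine kernel, are not covered.

\clearpage
\onecolumn
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}

\section*{S1 Proofs of Theorems}
By scaling we take $h=1$. We write $[m]=\{1,\ldots,m\}$, and $X\lesssim Y$ if $X\le CY$ near the point under consideration, with a constant $C$.

\subsection*{Technical Lemmas for Theorems \ref{thm:two} and \ref{thm:upper}}
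\begin{lemma}\label{lem:quartic}
Let $g(\by)=\frac12q(\by)^2+\frac12\by^\top\mathbf B\by$, where $q(\by)=\frac12\|\by\|^2+\ba^\top\by$ and $\mathbf B$ is symmetric. Then $|g|\lesssim\|\nabla g\|^{4/3}$ near $\bm0$.
\end{lemma}
\begin{proof}
Put $\gamma=\|\nabla g(\by)\|$. Write $\by=\bu+\bv$ and $\ba=\ba_0+\ba_1$, with $\bu,\ba_0$ in the null space of $\mathbf B$ and $\bv,\ba_1$ in its range. Inverses below are taken on the range. The two components of $\nabla g=q(\by+\ba)+\mathbf B\by$ are $q(\bu+\ba_0)$ and $(\mathbf B+q\mathbf I)\bv+q\ba_1$. As $q$ is small,
\begin{equation}
|q|\,\|\bu+\ba_0\|\le\gamma,\qquad \bv=\bv(q)+O(\gamma),\quad\text{where }\bv(q)=-q(\mathbf B+q\mathbf I)^{-1}\ba_1 .
\end{equation}
In particular $\|\bv\|\lesssim|q|+\gamma$ and $|g|\lesssim q^2+\gamma^2$. If $\ba_0\ne\bm0$, then $|q|\lesssim\gamma$ and we are done.

Let $\ba_0=\bm0$, so that $|q|\|\bu\|\le\gamma$. Substituting $\bv=\bv(q)+O(\gamma)$ into the definition of $q$ gives $\psi(q)=\frac12\|\bu\|^2+O(\gamma)$, where
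\begin{equation}
\psi(q)=q+\tfrac12\|\ba\|^2-\tfrac12\|(\mathbf I+q\mathbf B^{-1})^{-1}\ba\|^2
=(1+\ba^\top\mathbf B^{-1}\ba)\,q-\tfrac32\|\mathbf B^{-1}\ba\|^2q^2+O(q^3).
\end{equation}
If $\psi'(0)\neq0$, then $|q|\lesssim\|\bu\|^2+\gamma$. Multiplying by $q^2$ gives $|q|^3\lesssim\gamma^2+\gamma q^2$. Thus $|q|\lesssim\gamma^{2/3}$ and $|g|\lesssim\gamma^{4/3}$.

If $\psi'(0)=0$, then $\ba\neq\bm0$, so $\psi(q)\le-cq^2$ with $c>0$. It follows that $q^2+\|\bu\|^2\lesssim\gamma$, and hence $\|\by\|^2\lesssim\gamma$. The identity $2g=\by^\top\nabla g-\frac12q\|\by\|^2$ now yields $|g|\lesssim\gamma^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:blowup}
Let $g(\by)=F(\by,\by^\top\by/2)$, where $F(\by,s)$ is a polynomial of degree at most $p$, and $p\ge3$. Suppose that $g(\bm0)=0$ and $\nabla g(\bm0)=\bm0$. Then $|g|^{J}\lesssim\|\nabla g\|^{J+1}$ near $\bm0$, with $J=2(p-1)^{d+1}$.
\end{lemma}
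\begin{proof}
We may assume $g\not\equiv0$, and we work over $\bbC$. Let $Y\subset\bbC^d\times\mathbb P^{d-1}$ be the closure of the graph of $\by\mapsto[\nabla g(\by)]$. Let $X$ be its normalization and $\pi:X\to\bbC^d$ the projection. The map $\pi$ is proper and is an isomorphism over the non-critical points. Near each point of $X$, one of the functions $\partial_ig\circ\pi$ divides all the others.

Consider the irreducible components $E$ of the hypersurface $\{\nabla g\circ\pi=\bm0\}$ that meet $\pi^{-1}(\bm0)$. A polynomial is constant on each connected component of its critical set, so $g\circ\pi$ vanishes on each such $E$. Let $a$ and $b$ be the orders of $g\circ\pi$ and $\nabla g\circ\pi$ along $E$. It suffices to show that $b/a\le J/(J+1)$ for every $E$. Indeed, near each point of $\pi^{-1}(\bm0)$ the function $\{g^J/(\partial_ig)^{J+1}\}\circ\pi$, with $i$ as above, then has no polar divisor. It is holomorphic because $X$ is normal, and properness of $\pi$ gives the claim.

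Take a general point $e\in E$. There $X$ and $E$ are smooth, and if $w$ is a local equation of $E$, then $g\circ\pi$ and some $\partial_ig\circ\pi$ equal $w^a$ and $w^b$ times non-vanishing functions. Since $X\to Y$ is finite, some $d-1$ of the functions $y_j$ and $\partial_jg/\partial_ig$, $j\in[d]$, restrict to local coordinates of $E$ at $e$. Fixing them at their values at $e$ defines a smooth curve parametrized by $w$. Let $\by(w)$ be its image under $\pi$. Differentiating $g(\by(w))$ shows that $a>b$.

The arc $\by(w)$ solves $d-1$ equations, each of the form $y_j=c$ or $\partial_jg=c\,\partial_ig$. Their solution set is one-dimensional near $\by(w)$ for small $w\ne0$, because $\pi$ is an isomorphism there. Introduce two further variables by the equations $s=\by^\top\by/2$ and $\lambda=\partial_sF(\by,s)$. Then
\[
\partial_jg=\partial_{y_j}F(\by,s)+\lambda y_j
\]
has degree at most $p-1$ in $(\by,s,\lambda)$. The lifted arc thus lies in a one-dimensional irreducible component $\Gamma$ of a subset of $\bbC^{d+2}$ defined by one equation of degree $2$ and $d$ equations of degree at most $p-1$. By B\'ezout's inequality \cite{Fu}, the degrees of the irreducible components of such a set sum to at most the product of the degrees of the equations. Hence $\deg\Gamma\le2(p-1)^d$.

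The arc factors through the primitive parametrization of a branch of $\Gamma$. Therefore $b/a=b'/a'$, where the integers $a'>b'$ are the orders of $g$ and $\partial_ig$ on that branch. As $\partial_ig$ does not vanish identically on $\Gamma$, B\'ezout's theorem gives $b'\le(p-1)\deg\Gamma\le J$. So $b/a\le b'/(b'+1)\le J/(J+1)$.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:two} and \ref{thm:upper}}
Let $p<\infty$, and translate the critical point to $\bm0$. For each $i$, choose one of the at most two pieces of $\hat K$ whose closed interval contains $u_i(\bm0)$. Each such choice gives a polynomial $f_l$ of degree at most $p$ in $(\by,s)$, where $s=\|\by\|^2/2$, because $u_i(\by)=u_i(\bm0)+s-\bx_i^\top\by$. Adjacent pieces agree to first order at their knot. Consequently $f_l(\bm0)=f(\bm0)$ and $\nabla f_l(\bm0)=\bm0$ for all $l$, and every $\by$ near $\bm0$ has an index $l$ with $f(\by)=f_l(\by)$ and $\nabla f(\by)=\nabla f_l(\by)$. An exponent in \eqref{eq:Loj} that is valid for the finitely many $f_l$ is therefore valid for $f$.

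\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:blowup} to each $f_l-f(\bm0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Proposition~\ref{prop:YT}, only the statements about $f$ need proof. Expanding $\hat K$ at each $u_i(\bm0)$ and using $\nabla f(\bm0)=\bm0$, we have near $\bm0$
\begin{equation}\label{eq:local}
f(\by)-f(\bm0)=-bs+\sum_{i=1}^nQ_i(s-\bx_i^\top\by),\qquad Q_i(v)=\alpha_i^+\{(v)_+\}^2+\alpha_i^-\{(-v)_+\}^2 .
\end{equation}
Here $b=1/\eta(\bm0)>0$, and $\alpha_i^\pm\ge0$ by convexity. We can take $\alpha_i^+=\alpha_i^-$ unless $u_i(\bm0)$ is a knot.

\textbf{(b1):} Each $f_l-f(\bm0)$ equals $-bs+\sum_i\alpha_i(s-\bx_i^\top\by)^2$ with $\alpha_i\ge0$. If all $\alpha_i$ vanish, it has exponent $\frac12$. Otherwise it is a positive multiple of a function as in Lemma~\ref{lem:quartic}, with $\ba=-\sum_i\alpha_i\bx_i/\sum_i\alpha_i$.

\textbf{(b2):} For a unit vector $\bom$ and $r\ge0$, equation \eqref{eq:local} reads
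\begin{equation}\label{eq:ray}
f(r\bom)-f(\bm0)=r^2\varphi_\bom(r),\qquad\varphi_\bom(r)=-\frac b2+\sum_{i=1}^nQ_i\Bigl(\frac r2-\bx_i^\top\bom\Bigr).
\end{equation}
The function $\varphi_\bom$ is convex and $C^1$. As $\bm0$ is a mode, $\varphi_\bom\le0$ on $[0,r_0]$ for all $\bom$ if $r_0>0$ is small. We claim that, for small $r_0$, there is $c>0$ with
\begin{equation}\label{eq:cubic}
\varphi_\bom(r)\le-cr\quad\text{for all }\bom\text{ and }0\le r\le r_0/2 .
\end{equation}
If $\varphi_\bom(0)\le-b/4$, this follows because the $\varphi_\bom$ are uniformly Lipschitz. Otherwise $Q_i(-\bx_i^\top\bom)\ge b/(4n)$ for some $i$. Then $|\bx_i^\top\bom|$ is bounded below independently of $\bom$. For small $r_0$, the $i$th term of \eqref{eq:ray} therefore equals $\alpha(r/2-\bx_i^\top\bom)^2$ on all of $[0,r_0]$, where $\alpha$ is at least the smallest positive number $\alpha_*$ among the $\alpha_j^\pm$. So $\varphi_\bom(r)+\frac{\alpha_*}4r(r_0-r)$ is convex on $[0,r_0]$. It is non-positive at both ends, hence throughout, and \eqref{eq:cubic} follows.

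This proves the cubic growth. For $0<r\le r_0/2$, convexity also gives
\[
\varphi_\bom'(r)\le\frac{\varphi_\bom(r_0)-\varphi_\bom(r)}{r_0-r}\le-\frac{\varphi_\bom(r)}r .
\]
Therefore
\[
\|\nabla f(r\bom)\|\ge-2r\varphi_\bom(r)-r^2\varphi_\bom'(r)\ge\frac{f(\bm0)-f(r\bom)}r\ge c^{1/3}\{f(\bm0)-f(r\bom)\}^{2/3}.
\]

\textbf{(b3):} Now \eqref{eq:ray} holds on $[-r_0,r_0]$, and $\varphi_\bom$ is a polynomial that is non-positive there. It is either strictly convex or equal to $-b/2$. In both cases $\frac12\bom^\top\nabla^2f(\bm0)\bom=\varphi_\bom(0)<0$.
\end{proof}

\subsection*{Preliminaries for Proofs of Theorems \ref{thm:lower} and \ref{thm:mode}}
\textbf{Lower dimensions:} It suffices to construct an example in a coordinate subspace $\bbR^{d'}\subseteq\bbR^d$. The restriction of $K$ to $\bbR^{d'}$ satisfies our assumptions after normalization, and the two algorithms agree when the data and $\by_1$ lie in $\bbR^{d'}$. A mode in $\bbR^{d'}$ is a mode in $\bbR^d$, since $\hat K$ is non-increasing. The open sets of initial estimates constructed below are mapped into themselves by the update. In $\bbR^d$, the update is a continuous map from $\{f>0\}$ to $\bbR^{d'}$, so the preimage of such a set is open and non-empty.

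\textbf{Morse lemma with parameters:} Let $g(x,\bm\tau)$ be analytic, with $x$ scalar, and let $\partial_xg=0$ and $\mu=\partial_x^2g\ne0$ at a base point. Near that point,
\begin{equation}\label{eq:Morse}
g(x,\bm\tau)=g(x(\bm\tau),\bm\tau)+\tfrac\mu2\,w(x,\bm\tau)^2,
\end{equation}
where $x(\bm\tau)$ is the critical point of $g(\cdot,\bm\tau)$, and $w$ is analytic with $w=0$ and $\partial_xw=1$ at the base point.

At a critical point $\bar\by$ of an analytic $f$ whose Hessian has rank $d-1$, repeated use of \eqref{eq:Morse} gives coordinates in which $f-f(\bar\by)=\sum_{j<d}\pm z_j^2+\phi(\xi)$. If the leading term of $\phi$ is a negative multiple of $\xi^N$, a change of $\xi$ gives
\begin{equation}\label{eq:AN}
f-f(\bar\by)=-\xi^N+\sum_{j<d}\pm z_j^2 .
\end{equation}
The existence of such coordinates, with given $N$ and signs, is not affected by adding to $f$ an analytic function that is $O(\|\by-\bar\by\|^{N+1})$.

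\subsection*{Technical Lemmas for Theorems \ref{thm:lower} and \ref{thm:mode}}
The first lemma produces slow sequences. It covers \eqref{eq:AN} for $N\ge3$, with $W_j=N/2$ and $\bze^*=\bm0$.
\begin{lemma}\label{lem:orbit}
Let $d\ge2$ and $f(\bar\by)>0$, and let all summands of $f$ be analytic near $\bar\by$. Suppose that $f-f(\bar\by)$ is a polynomial $P(\bz,\xi)$ in some analytic coordinates $(z_1,\ldots,z_{d-1},\xi)$ centered at $\bar\by$. Suppose that $P$ is weighted homogeneous of degree $N$, where $\xi$ has weight $1$ and $z_j$ has weight $W_j$, with
\[
N/2\ge W_1\ge\cdots\ge W_{d-1}>1 .
\]
Suppose finally that $Q=P(\cdot,1)$ has a critical point $\bze^*$ with $Q(\bze^*)<0$, and that all leading principal minors of $\nabla^2Q(\bze^*)$ are non-zero. Then some MS sequence satisfies \eqref{eq:slow}. If $\nabla^2Q(\bze^*)$ is negative definite, \eqref{eq:slow} holds for all $\by_1$ in a non-empty open set that the update maps into itself.
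\end{lemma}
\begin{proof}
\textbf{Adapted coordinates:} Put $\gamma=-Q(\bze^*)$. Applying \eqref{eq:Morse} to $\zeta_1,\zeta_2,\ldots$ in turn gives
\[
Q(\bze)=-\gamma+\tfrac12\sum_{j<d}\mu_j\Psi_j(\zeta_j,\ldots,\zeta_{d-1})^2,\qquad\Psi_j(\bze^*)=0,\quad\partial_j\Psi_j(\bze^*)=1,
\]
where the $\mu_j\neq0$ are the ratios of consecutive leading principal minors. For $\xi>0$ put $\zeta_j=z_j/\xi^{W_j}$ and $v_j=\xi^{W_j}\Psi_j(\bze)$. Where $\xi>0$ is small and $\bze$ is near $\bze^*$, the pair $(\bv,\xi)$ is a coordinate system, and
\begin{equation}\label{eq:horn}
P=-\gamma\xi^N+\tfrac12\sum_{j<d}\mu_j\xi^{\sigma_j}v_j^2,\qquad\sigma_j=N-2W_j,\quad0\le\sigma_1\le\cdots\le\sigma_{d-1}<N-2 .
\end{equation}
We have $\partial v_j/\partial z_l=\xi^{W_j-W_l}\partial_l\Psi_j$, which vanishes for $l<j$, and $\partial v_j/\partial\xi=O(\xi^{W_j-1})$. Hence the Jacobian $\mathbf L=\partial(\bv,\xi)/\partial\by$ converges to an invertible matrix $\mathbf L_0$ as $(\xi,\bze)\to(0,\bze^*)$.

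\textbf{One step:} Define $\bg\in\bbR^d$ by $g_j=\mu_j\xi^{\sigma_j-N+1}v_j$ for $j<d$ and $g_d=-N\gamma$. We restrict $\bg$ to a bounded set. All estimates below are uniform on that set as $\xi\to0$. Since $\Psi_j=O(\xi^{W_j-1})$, we have $\bze\to\bze^*$. By \eqref{eq:horn}, the gradient of $P$ with respect to $(\bv,\xi)$ is $\xi^{N-1}(\bg+o(1))$.

The MS step thus has length $O(\xi^{N-1})$, which is $o(\xi)$ and $o(\xi^{W_j})$ for all $j$. So $\bze=\bze^*+o(1)$ and $\mathbf L=\mathbf L_0+o(1)$ along the whole step. Let a superscript $+$ denote the value after the step. From \eqref{eq:MS},
\[
(\bv^+,\xi^+)-(\bv,\xi)=\xi^{N-1}(\mathbf A\bg+o(1)),\qquad\mathbf A=\eta(\bar\by)\mathbf L_0\mathbf L_0^\top .
\]
Since $\xi^+/\xi=1+O(\xi^{N-2})$ and $\sigma_j<N-2$, it follows that
\begin{equation}\label{eq:gstep}
g_j^+-g_j=\xi^{\sigma_j}\{\mu_j(\mathbf A\bg)_j+o(1)\}\qquad(j<d).
\end{equation}
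Let $\bg^*$ satisfy $g_d^*=-N\gamma$ and $(\mathbf A\bg^*)_j=0$ for $j<d$. As $\mathbf A$ is positive definite, $\bg^*$ exists, and $\bg^{*\top}\mathbf A\bg^*>0$ gives $(\mathbf A\bg^*)_d<0$.

\textbf{Decoupling:} Write the leading $(d-1)\times(d-1)$ block of $\mathbf A$ as $\mathbf C^\top\mathbf C$ with $\mathbf C$ upper triangular. Put $\be=\mathbf C(g_j-g_j^*)_{j<d}$ and $\mathbf X=\diag(\xi^{\sigma_j})$, and group the indices with equal $\sigma_j$ into blocks. Then $\mathbf X^{-1}\mathbf C\mathbf X$ converges to the block diagonal part $\mathbf C_0$ of $\mathbf C$, and \eqref{eq:gstep} becomes
\[
\be^+-\be=\mathbf X(\mathbf T\be+o(1)),\qquad\mathbf T=\mathbf C_0\diag(\mu_j)\mathbf C^\top .
\]
The matrix $\mathbf T$ is block lower triangular, and its diagonal blocks are symmetric and invertible. Their eigenvalues $\lambda_j$ are all negative if all $\mu_j$ are. Block diagonal changes of $\be$ commute with $\mathbf X$. We diagonalize the diagonal blocks and then rescale the blocks to make the off-diagonal ones small. After this, $\mathbf T=\diag(\lambda_j)(\mathbf I+\mathbf E)$, where the absolute row sums of $\mathbf E$ are at most $\frac12$.

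The quadratic part of $P(\bz,\xi)$ involves only the $z_j$ with $\sigma_j=0$. Hence $\nabla^2f(\bar\by)=\mathbf L_0^\top\mathbf D\mathbf L_0$, where $\mathbf D$ is diagonal with entries $\mu_j$ at those indices and zeros elsewhere. The $\lambda_j$ with $\sigma_j=0$ are therefore the non-zero eigenvalues of $\eta(\bar\by)\nabla^2f(\bar\by)$. By \eqref{eq:Jac} they are at least $-1$.

Choose a small $\delta>0$ and then a small $\xi_1>0$, and let $S=[-\delta,\delta]^{d-1}$. For $(\xi,\be)\in(0,\xi_1]\times S$, the step takes the form
\begin{equation}\label{eq:box}
0<\xi^+=\xi-\kappa(\xi,\be)\xi^{N-1},\qquad e_j^+=(1+a_j)e_j-a_jr_j(\xi,\be),\qquad a_j=\lambda_j\xi^{\sigma_j}\ge-1 .
\end{equation}
Here $\kappa$ and $r_j$ are continuous, $\kappa$ lies between two positive constants, and $|r_j|\le\frac34\delta$.

\textbf{A sequence that stays in $S$:} If all $\lambda_j$ are negative, $e_j^+$ is a convex combination of $e_j$ and $r_j$, so the interior of $(0,\xi_1]\times S$ is mapped into itself.

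In general, fix a horizon $t_0$. Given $(\be_1,\ldots,\be_{t_0})\in S^{t_0}$, define $\xi_2,\ldots,\xi_{t_0}$ from $\xi_1$ by the first equation of \eqref{eq:box}. Evaluate $a_j$ and $r_j$ at $(\xi_t,\be_t)$, and define a new sequence by
\begin{align*}
\tilde e_{j,1}&=0,&\tilde e_{j,t+1}&=(1+a_j)\tilde e_{j,t}-a_jr_j&&\text{if }\lambda_j<0,\\
\tilde e_{j,t_0}&=0,&\tilde e_{j,t}&=(\tilde e_{j,t+1}+a_jr_j)/(1+a_j)&&\text{if }\lambda_j>0.
\end{align*}
Both recursions take convex combinations. We have thus defined a continuous map of $S^{t_0}$ into itself. By Brouwer's theorem it has a fixed point, which is a segment of an MS sequence. The sets of $\be_1$ whose sequence stays in $S$ up to time $t_0$ are therefore non-empty. They are compact and nested, so some sequence stays in $S$ forever.

Along any sequence that stays in $S$, the increments of $\xi_t^{-(N-2)}$ lie between two positive constants. Thus $\xi_t\asymp t^{-1/(N-2)}$. Since $z_j=O(\xi^{W_j})=o(\xi)$, we have $\|\by_t-\bar\by\|\asymp\xi_t$.
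\end{proof}

In the next three lemmas $d\ge2$. Call $\bx\neq\bm0$ \emph{regular} if $\|\bx\|^2/2$ is not a knot. A \emph{shell} is a bounded set $\{r_1<\|\bx\|<r_2\}$ whose closure consists of regular points. Given finitely many shells, we fix an open ball $B$ centered at $\bm0$ so small that, for each shell, the values $\|\by-\bx\|^2/2$ with $\bx$ in the shell and $\by\in B$ lie in a compact part of the interval of one piece. For a signed measure or density $\mu$ on these shells,
\[
F_\mu(\by)=\int K(\by-\bx)\,d\mu(\bx)
\]
is analytic on $B$.

\begin{lemma}\label{lem:data}
Let $\mu=\sum_l\mu_l$ be a finite sum, where $\mu_l$ has a positive density on a shell $A_l$ and rational total mass. Let $\bar\by\in B$ and $N\in\mathbb N$. There are data in $\bigcup_lA_l$ and $c>0$ such that $f=cF_\mu+O(\|\by-\bar\by\|^{N+1})$. If $p<\infty$, one can have $f=cF_\mu$ on $B$. If $\mu$ is invariant under a linear reflection that fixes $\bar\by$, the data can be taken to be invariant too.
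\end{lemma}
\begin{proof}
Let $\Phi(\bx)$ list the Taylor coefficients of $K(\cdot-\bx)$ at $\bar\by$ up to order $N$. Apply Proposition~\ref{prop:SZ} on each $A_l$, with numbers of points proportional to the masses of the $\mu_l$. If $p<\infty$, take $N\ge2p$; then both $f$ and $cF_\mu$ are polynomials of degree at most $N$ on $B$. For the last claim, adjoin the mirror images of the data.
\end{proof}

The sign of the critical sphere in the next lemma is controlled by the following condition, in which $\Delta$ is the Laplacian:
\begin{equation}\label{eq:rim}
\text{there are regular }\bx_+,\bx_-\text{ with }\Delta K(\bx_+)>0>\Delta K(\bx_-)\text{ and }
\frac{\Delta^2K(\bx_+)}{\Delta K(\bx_+)}<\frac{\Delta^2K(\bx_-)}{\Delta K(\bx_-)} .
\end{equation}

\begin{lemma}\label{lem:sphere}
Let $M=p$ if $p<\infty$, and let $M\ge3$ be any integer if $p=\infty$. There are shells $A_0,A_-,A_+$, with uniform probability measures $\nu_0,\nu_-,\nu_+$, and a rational $\sigma>0$ with the following properties. First, $\hat K^{(m)}(\|\bx\|^2/2)\ne0$ on $A_0$ for all $m\in[M]$. Second, writing $\mu_\tau=\sigma\nu_0+\nu_-+\tau\nu_+$ and $F_{\mu_\tau}(\by)=H_\tau(\|\by\|^2/2)$, one of the following holds.
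\begin{itemize}
\item[\rm(e1)] There are arbitrarily small $s_0>0$ such that $H_\tau'(s_0)=0\ne H_\tau''(s_0)$ for some rational $\tau>0$.
\item[\rm(e2)] $p=\infty$, and $H_\tau$ is constant near $0$ for some real $\tau>0$.
\end{itemize}
Under \eqref{eq:rim}, one can arrange {\rm(e1)} with $H_\tau''(s_0)<0$.
\end{lemma}
\begin{proof}
We first show that $\Delta K$ takes both signs at regular points. Put $k(r)=\hat K(r^2/2)$. The function $r^{d-1}k'(r)$ is continuous and non-positive, vanishes at $0$, and is not identically zero. At regular radii its derivative is $r^{d-1}\Delta K$, so $\Delta K<0$ somewhere. If $\Delta K$ were never positive, we would have $r^{d-1}k'(r)\le-c<0$ for large $r$. Then $k(r)\ge k(r)-k(2r)\ge c'r^{2-d}$ with $c'>0$, contrary to integrability.

Choose shells $A_\pm$ on which $\pm\Delta K>0$. A shell $A_0$ as required exists in any piece that is not a polynomial of degree less than $M$. Let $G_0,G_\pm$ be the analytic functions of $s=\|\by\|^2/2$ given by $F_{\nu_0},F_{\nu_\pm}$. For any smooth radial function $F(\by)=G(s)$,
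\begin{equation}\label{eq:lap}
G'(0)=\frac{\Delta F(\bm0)}d,\qquad G''(0)=\frac{\Delta^2F(\bm0)}{d(d+2)} .
\end{equation}
For small $\sigma$, the function $T=-(\sigma G_0'+G_-')/G_+'$ is therefore positive and analytic near $0$, and $H_\tau'=(\tau-T)G_+'$. If $T$ is not constant, there are arbitrarily small $s_0>0$ with $T'(s_0)\ne0$ and $T(s_0)$ rational. Taking $\tau=T(s_0)$ gives (e1), with $H_\tau''(s_0)=-T'(s_0)G_+'(s_0)$. If $T$ is constant and $p=\infty$, we have (e2).

For $p<\infty$, we can make $T$ non-constant. Consider a piece $k_pu^p+k_{p-1}u^{p-1}+\cdots$ with $k_p\neq0$. The mean of $K(\by-\bx)$ over a sphere $\|\bx\|=r$ belonging to this piece is
\[
k_ps^p+\Bigl\{k_{p-1}+k_pp\Bigl(\frac12+\frac{p-1}d\Bigr)r^2\Bigr\}s^{p-1}+\text{(lower terms)} .
\]
As $p\ge2$, two disjoint candidates for $A_0$ in this piece give non-proportional $G_0'$. Choose one for which $G_0'$ is not a multiple of $G_+'$. Then $T$ is constant for at most one $\sigma$, which we avoid.

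Under \eqref{eq:rim}, take thin shells $A_\pm$ around $\bx_\pm$ and a small $\sigma$. By \eqref{eq:lap}, $T'(0)/T(0)$ is close to $G_-''(0)/G_-'(0)-G_+''(0)/G_+'(0)>0$. So $T'>0$ near $0$, and $H_\tau''(s_0)<0$.
\end{proof}

In case (e1) we write $H=H_\tau$ and $r_0=\sqrt{2s_0}$, and we take $r_0$ smaller than the radius of $B$.

\begin{lemma}\label{lem:poly}
Let $p<\infty$. For every polynomial $G$ of degree at most $p$ with sufficiently small coefficients, there are data in the shells such that $f$ is a positive multiple of $H(\|\by\|^2/2)+G(\by)$ on $B$.
\end{lemma}
\begin{proof}
Let $\chi$ be a smooth probability density with compact support in $A_0$. On $B$, the function $F_\chi$ is a polynomial whose top-degree part is a non-zero multiple of $\|\by\|^{2p}$. If $D$ is a polynomial with $D(\bm0)=0$, then $D(\partial)\chi$ has integral zero and $F_{D(\partial)\chi}=D(\partial)F_\chi$.

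We use the classical identity $\|\by\|^{2p}=c\int(\bom^\top\by)^{2p}d\bom$, with integration over the unit sphere (see \cite{Re}). For a non-zero form $D$ of degree $p$, it gives $D(\partial)^2\|\by\|^{2p}=c'\int D(\bom)^2d\bom>0$. So $D\mapsto D(\partial)\|\by\|^{2p}$ is injective, and hence bijective, on forms of degree $p$. By further differentiation, each form of degree $j\le p$ equals $D(\partial)\|\by\|^{2p}$ for a form $D$ of degree $2p-j$. Induction on the degree now shows that each polynomial $G$ of degree at most $p$ equals $D(\partial)F_\chi$ for some $D$ with $D(\bm0)=0$. We can choose $D$ linearly in $G$.

For small $G$, the measure $\sigma\nu_0+D(\partial)\chi$ has a positive density on $A_0$ and mass $\sigma$. Lemma~\ref{lem:data} completes the proof.
\end{proof}

All data sets obtained from these lemmas contain points of $A_-$, and the corresponding piece of $\hat K$ is positive. Thus $f>0$ on $B$, and the summands of $f$ are analytic there.

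For finite $p$, apply \eqref{eq:Morse} to $H(r^2/2)+\beta r^p$ at $(r,\beta)=(r_0,0)$. This gives
\begin{equation}\label{eq:radial}
H(r^2/2)+\beta r^p=\Lambda(\beta)\pm w(r,\beta)^2,\qquad\Lambda'(0)=r_0^p>0,
\end{equation}
with the sign of $H''(s_0)$. Let $P$ be any polynomial of degree at most $p$ in $d-1$ variables with $P(\bm0)=0$. Put $\bz=(y_1,\ldots,y_{d-1})/y_d$, and use Lemma~\ref{lem:poly} with
\[
G(\by)=\epsilon y_d^pP(\bz)=\epsilon\|\by\|^p(1+\|\bz\|^2)^{-p/2}P(\bz)\qquad(y_d>0)
\]
for a small $\epsilon>0$. By \eqref{eq:radial}, and after rescaling $w$, the resulting KDE satisfies
\begin{equation}\label{eq:univ}
f-f(\bar\by)=\pm w^2+U(\bz)P(\bz)
\end{equation}
in analytic coordinates $(w,\bz)$ centered at $\bar\by=(0,\ldots,0,r_0)$, where $U$ is positive and analytic. If $P$ is weighted homogeneous of degree $N$ with weights $W_j$, the change of coordinates $z_j\mapsto U^{W_j/N}z_j$ makes $U=1$.

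\subsection*{Proofs of Theorems \ref{thm:lower} and \ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{(c1) and (c3):} We may take $d=2$. Let $M$ and the shells be as in Lemma~\ref{lem:sphere}. Let $\chi\ge0$ be a non-zero smooth radial function with compact support in $A_0$, and put $\omega_m(\bx)=\chi(\bx)\cos(m\arg\bx)$ for $m\in[M]$. These functions have integral zero, so Lemma~\ref{lem:data} applies to $\mu_\tau$ plus any small combination of them.

By rotational symmetry, $F_{\omega_m}(r\cos\alpha,r\sin\alpha)=a_m(r)\cos m\alpha$, where $a_m(r)=F_{\omega_m}(r,0)$. Expand $\hat K(\frac12(r^2+\|\bx\|^2)-r\|\bx\|\cos\arg\bx)$ in powers of the last term. Powers lower than $m$ integrate to zero against $\omega_m$, and we obtain
\begin{equation}\label{eq:am}
a_m(r)=c_mr^m+O(r^{m+1}),\qquad c_m=\frac{(-1)^m}{2^mm!}\int\chi(\bx)\hat K^{(m)}(\|\bx\|^2/2)\|\bx\|^m\,d\bx\ne0 .
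\end{equation}

\emph{Case (e1).} Take $r_0$ so small that $a_m(r_0)\neq0$ for all $m\in[M]$, and consider
\[
F=H(r^2/2)+\epsilon\sum_{m=1}^M\lambda_ma_m(r)\cos m\alpha .
\]
By \eqref{eq:Morse} in the variable $r$, we have $F=H(s_0)\pm w^2+\epsilon\phi(\alpha;\epsilon,\bm\lambda)$. Here $\phi$ is analytic, is even in $\alpha$, and satisfies $\phi(\alpha;0,\bm\lambda)=\sum_m\lambda_ma_m(r_0)\cos m\alpha$. Modulo constants, these sums form the span of the functions $(1-\cos\alpha)^m$, $m\in[M]$. So at $\epsilon=0$, the map from $\bm\lambda$ to the derivatives $(\partial_\alpha^2\phi,\partial_\alpha^4\phi,\ldots,\partial_\alpha^{2M}\phi)$ at $\alpha=0$ is a linear isomorphism. The implicit function theorem gives a bounded $\bm\lambda(\epsilon)$, for small $\epsilon$, with $\phi=\text{const}-\alpha^{2M}+O(\alpha^{2M+2})$.

Fix a small $\epsilon>0$. Then $F$ has the form \eqref{eq:AN} with $N=2M$ at the point $\bar\by$ where $w=\alpha=0$. By Lemma~\ref{lem:data}, so does the KDE of some data set. Lemma~\ref{lem:orbit} shows that $K$ admits order $2M$. If $H''(s_0)<0$, it admits this order at a mode.

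\emph{Case (e2).} Take a rational $\tau$ close to the value in (e2), and a small $\epsilon>0$. The Taylor coefficients of $H_\tau(r^2/2)$ of orders $1,\ldots,M$ are then small. By \eqref{eq:am}, there are small $\lambda_m$ with
\[
H_\tau(r^2/2)+\sum_{m=1}^M\lambda_ma_m(r)=\text{const}-\epsilon r^M+O(r^{M+1}).
\]
Lemma~\ref{lem:data} gives data, symmetric about the first axis, with $f(r,0)=f(\bm0)-cr^M+O(r^{M+1})$ and $c>0$. The update preserves this axis and acts on it as $r\mapsto r-c'r^{M-1}+O(r^M)$ with $c'>0$. Starting from a small $r>0$, we see that $K$ admits order $M$.

For $p<\infty$, case (e1) holds with $M=p$, which proves (c1). For $p=\infty$, the integer $M$ is arbitrary, which proves (c3).

\textbf{(c2):} We may take $d=m+4$. Put $b=p-1$ and $N=b^m$. Let $c_i=-p(-b)^i$ for $0\le i<m$, let $c_m=-b^m$, and define
\[
P_0(\bz,\xi)=c_0z_1^b+\sum_{i=1}^{m-1}c_iz_iz_{i+1}^b+c_m\xi z_m^p,\qquad W_j=\frac Np\{1-(-b)^{-j}\}.
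\]
As $m$ is even, $bW_1=W_i+bW_{i+1}=1+pW_m=N$. So $P_0$ is weighted homogeneous of degree $N$ when $\xi$ has weight $1$. The largest $W_j$ is $W_1=N/b\le N/2$, and the smallest is $W_2=b^{m-2}(b-1)>1$.

The last monomial of $P_0$ has degree $p+1$. With two more variables $v$ and $v'$, of weights $bW_m$ and $1+W_m$, put
\[
P=P_0+c_m(v+z_m^b)(v'-\xi z_m).
\]
The terms $\xi z_m^p$ cancel. Hence $P$ is a weighted homogeneous polynomial of ordinary degree $p$ in $d-1$ variables. Use \eqref{eq:univ} with $U=1$, and take multiples of the sum and the difference of the two factors in $P-P_0$ as new coordinates. We obtain a KDE with
\[
f-f(\bar\by)=\pm w_1^2+w_2^2-w_3^2+P_0(\bz,\xi).
\]
Give the $w_j$ weight $N/2$. To apply Lemma~\ref{lem:orbit} after ordering the variables by weight, it suffices to show that $\bm1=(1,\ldots,1)$ is a critical point of $Q_0=P_0(\cdot,1)$, that $Q_0(\bm1)<0$, and that all principal minors of $\nabla^2Q_0(\bm1)$ are non-zero.

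The point is critical because $bc_{j-1}+c_j=0$ for $j<m$ and $bc_{m-1}+pc_m=0$. The tail sums of the coefficients are $\sum_{i=j}^mc_i=-(-b)^j$. In particular $Q_0(\bm1)=-1$. The tail sums are non-zero and distinct, so every sum of consecutive $c_i$ is non-zero.

Let $\ba_i\in\bbR^m$ be the exponent vector of the monomial of $Q_0$ with coefficient $c_i$. Then $\sum_ic_i\ba_i=\bm0$ and $\nabla^2Q_0(\bm1)=\sum_ic_i\ba_i\ba_i^\top$. This matrix is tridiagonal, so it is enough to consider a block of consecutive indices $j,\ldots,l$. Let $\bu$ be supported on these indices and lie in the null space of the block. Then coordinates $j,\ldots,l$ of $\sum_{i=j-1}^lc_i(\ba_i^\top\bu)\ba_i$ vanish. Comparing with the equations for criticality, we find that $\ba_i^\top\bu$ takes a common value $\lambda$ for $j-1\le i\le l$. Now
\[
\lambda\sum_{i=j-1}^lc_i=\sum_{i=0}^mc_i\ba_i^\top\bu=0,
\]
so $\lambda=0$. It follows successively that $u_j=0,\ldots,u_l=0$. The block is non-singular, and Lemma~\ref{lem:orbit} shows that $K$ admits order $b^m$.
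\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement (a1) follows from (b1) and (c1), and (a3) follows from (c3). For (a2), put $b=p-1\ge2$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:YT} give $\rho(K)\ge1/(2b^{d+1}-1)\ge b^{-d-2}$. If $d\le7$, then (c1) gives $\rho(K)\le1/(2b)\le b^{6-d}$. If $d\ge8$, let $m$ be the even one of $d-4$ and $d-5$. Then (c2) gives $\rho(K)\le1/(b^m-2)\le2b^{-m}\le b^{6-d}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:mode}}
\begin{lemma}\label{lem:sign}
Let $d\ge1$, and let $D\neq0$ be a polynomial with $D(\bm0)=0$. If the distribution $D(\partial)K$ is a locally integrable function, it is negative on a set of positive measure.
\end{lemma}
\begin{proof}
Suppose that it is non-negative almost everywhere. Let $\chi\ge0$ be smooth, compactly supported, and equal to $1$ near $\bm0$. As $K$ is integrable, integration by parts gives $\int\chi(\bx/L)\,D(\partial)K\,d\bx=O(1/L)$ as $L\to\infty$. Hence $D(\partial)K=0$. The Fourier transform of $K$ then vanishes off the zero set of a non-zero polynomial. It is continuous, so $K=0$, a contradiction.
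\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mode}]
\textbf{(d1):} We may take $d=1$. Put $\Phi(x)=(K'(-x),\ldots,K^{(N)}(-x))$. By Lemma~\ref{lem:sign}, every non-zero linear functional is negative at some $\Phi(x)$. By compactness of the unit sphere, $x$ can be taken in a fixed bounded open interval $I$. The vectors $\int_I\Phi(x)\omega(x)\,dx$, with $\omega$ positive, bounded, and continuous, thus form a convex cone that lies in no closed half-space. This cone is $\bbR^N$, so it contains $(0,\ldots,0,-1)$. Proposition~\ref{prop:SZ} gives data with $f(y)=f(0)-cy^N+O(y^{N+1})$ and $c>0$. For even $N\ge4$, the origin is a mode with $f(0)>0$, and the update is $y\mapsto y-c'y^{N-1}+O(y^N)$ with $c'>0$. So \eqref{eq:slow} holds for all small $y_1>0$.

\textbf{An observation:} Let $\bar\by\in B$ be a strict local maximizer of one of our KDEs, with Hessian of rank $d-1$. Then \eqref{eq:AN} holds with all signs negative and some even $N\ge4$. By Lemma~\ref{lem:orbit}, $K$ admits order $N$ at a mode. Also $\|\by-\bar\by\|^N\lesssim f(\bar\by)-f(\by)$. Hence $N\ge N_0$ whenever $f(\bar\by)-f=O(|\xi|^{N_0})$ along a curve through $\bar\by$ with parameter $\xi$ and non-zero velocity at $\bar\by$.

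\textbf{(d2):} We first verify \eqref{eq:rim}. If it fails, some $\lambda\in\bbR$ satisfies $\Delta^2K/\Delta K\ge\lambda$ at all regular points with $\Delta K>0$, and $\Delta^2K/\Delta K\le\lambda$ at all those with $\Delta K<0$. Within each piece, $\Delta K$ vanishes either identically or only at isolated radii. Thus $\Delta^2K-\lambda\Delta K\ge0$ almost everywhere. The smoothness assumption makes these derivatives equal to the distributional ones, which contradicts Lemma~\ref{lem:sign}. The same argument applies to the restriction of $K$ to a plane.

If $p=\infty$, the claim now follows from case (e1) in the proof of Theorem~\ref{thm:lower}. If $p<\infty$, then $p\ge4$, since a $C^3$ piecewise cubic profile would be a single polynomial. Put $a=\lfloor p/2\rfloor\ge2$, and use \eqref{eq:univ}, whose sign is now negative, with
\[
P(\bz)=-\sum_{j=1}^{d-2}(z_{j+1}-z_j^a)^2-z_{d-1}^{2a}.
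\]
The point $\bar\by$ is a strict local maximizer with Hessian of rank $d-1$. Along the curve $w=0$, $z_j=\xi^{a^{j-1}}$, we have $f(\bar\by)-f=O(|\xi|^{2a^{d-1}})$. The observation applies.

\textbf{(d3):} Condition \eqref{eq:rim} is checked in Section S2. We may take $d=m(m+3)/2$. Identify $\bbR^d$, isometrically, with the traceless symmetric matrices $\mathbf Y$ indexed by $0,\ldots,m$, with the Frobenius norm. Let $V$ be the manifold of unit-norm positive multiples of $\bv\bv^\top-\mathbf I/(m+1)$, where $\bv\in\bbR^{m+1}$ and $\|\bv\|=1$.

We claim that $V$ is a manifold of local maximizers of $\tr\mathbf Y^3$ on the unit sphere, with negative definite normal Hessian. By orthogonal invariance it suffices to consider $\mathbf Y=\diag(\alpha,-\alpha/m,\ldots,-\alpha/m)\in V$, where $\alpha>0$. Since $\mathbf Y^2=\alpha(1-1/m)\mathbf Y+(\alpha^2/m)\mathbf I$, this point is critical, and the Hessian on the sphere is
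\[
\mathbf Z\mapsto6\tr(\mathbf Y\mathbf Z^2)-3\alpha(1-1/m)\tr\mathbf Z^2 .
\]
Tangent vectors have $Z_{00}=0$, and on them this form equals $-3\alpha(1+1/m)\sum_{i,j\ge1}Z_{ij}^2$. Its null space has dimension $m=\dim V$, which proves the claim.

By \eqref{eq:radial}, for small $\epsilon>0$ the function $F_1=H(\|\mathbf Y\|^2/2)+\epsilon\tr\mathbf Y^3$ has a scaled copy $V'$ of $V$ as a manifold of local maximizers, again with negative definite normal Hessian. Every quadratic form in $\bv$ is the restriction to $V'$ of an affine function of $\mathbf Y$. Let $\ell_j$ be affine functions restricting to $v_0v_{j+1}-v_j^2$ for $1\le j<m$, and to $v_m^2$ for $j=m$. By Lemma~\ref{lem:poly}, for small $\epsilon,\epsilon'>0$ some KDE is a positive multiple of $F_1-\epsilon'\sum_j\ell_j^2$ on $B$.

Let $\bar\by\in V'$ correspond to $\bv=(1,0,\ldots,0)$. It is the only common zero of the $\ell_j$ on $V'$, so it is a strict local maximizer. The null space of the Hessian there is the $v_1$-direction in $V'$. Along the curve $\bv\propto(1,\xi,\xi^2,\xi^4,\ldots,\xi^{2^{m-1}})$, we have $f(\bar\by)-f=O(|\xi|^{2^{m+1}})$. The observation completes the proof.
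\end{proof}

\section*{S2 Supplement to Table \protect\ref{tab}}
The fourth column is obtained from \eqref{eq:old}, and the fifth from Theorem~\ref{thm:main}. The last column follows from Theorems~\ref{thm:two} and \ref{thm:mode} and the following facts.

\textbf{Biweight Kernel}\\
Take $h=1/\sqrt2$ and the data $-1,0,0,1$ on a coordinate axis. On that axis and near the origin, $f(y)\propto2-4|y|^3+3y^4$, so the origin is a mode. For small $y_1>0$,
\[
y_{t+1}=\frac{2y_t-y_t^2}{2+2y_t-3y_t^2}=y_t-\frac32y_t^2+O(y_t^3),
\]
and hence $ty_t\to\frac23$. Together with (b2), this gives $\rho_{\rm mode}(K)=1$ in every dimension.

\textbf{Triweight Kernel}\\
Put $v=1-\|\bx\|^2/2$, so that $K\propto v^3$ on its support. Then
\[
\Delta v^3=3v\{4-(d+4)v\},\qquad\Delta^2v^3=-6(d+2)\{4-(d+4)v\}.
\]
The ratio $\Delta^2K/\Delta K=-2(d+2)/v$ increases with $v$. Also, $\Delta K$ is positive for $0<v<4/(d+4)$ and negative for $4/(d+4)<v<1$. So \eqref{eq:rim} holds in every dimension. For large $d$, the largest $m$ allowed in (d3) is at least $\sqrt{2d}-3$, which gives the entry $O(2^{-\sqrt{2d}})$.

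\textbf{Other Kernels}\\
The kernels with profile $\{(1-u)_+\}^p$, $p\ge4$, have Lipschitz third derivatives, so (d2) applies. The Gaussian, logistic, and Cauchy kernels are analytic, so (d1) applies. The Cauchy profile can be normalized only for $d=1$. The iteration \eqref{eq:MS} does not depend on the normalization, however, and the one-dimensional examples of (d1) embed in every dimension. Its two entries are to be read in this sense.

\end{document}
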